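\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Instrumental Variables with Spillovers in Groups of Any Size:\\ Exact Identification Conditions and a Sharp Square-Root Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazquez-Bare (2023) shows that conditional Wald estimands, and hence 2SLS, recover local direct and spillover effects in pairs under one-sided noncompliance. For larger groups or two-sided noncompliance, he assumes that potential outcomes are independent of peers' compliance types. I study his model without any of these restrictions. First, I give necessary and sufficient conditions on the first stage for some convex average of direct effects, or of spillover effects, to be point identified. Second, for bounded outcomes, I show that the bias of an averaged Wald estimand for the complier direct effect grows only like the square root of the number of peers whose take-up responds to other people's assignments. With randomized saturation in groups of size $n$, the bias is $O(n^{-1/2})$, even if a fixed share of the group responds and outcomes are arbitrary functions of the number of treated peers. Third, I prove a matching worst-case lower bound on the width of the identified set, so no other estimand attains a better rate.
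\end{abstract}

\section{Introduction}

When people interact, offering a treatment to one person can change whether her peers take it, and their take-up can change her outcome. Her offer is then not a valid instrument for her own treatment. \citet{VB}, henceforth VB, formalizes this problem and solves it for pairs under one-sided noncompliance (OSN). In that case, conditional Wald estimands equal local average direct and spillover effects and can be computed by 2SLS (his Corollary 1 and Theorem 1). Beyond that case, he assumes independence of peers' types (IPT): given a unit's own compliance type, its potential outcomes are independent of the types of its peers. IPT generally fails when an unobserved feature of the group affects both take-up and outcomes.

This paper removes OSN, IPT and the restriction to pairs, keeping VB's other assumptions for general group sizes. It has three main results.

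First, Theorem \ref{thm:exact} determines when point identification is possible. Some convex average of direct effects is identified if and only if, at some number of assigned peers, own assignment does not move the expected number of treated peers. Some convex average of spillover effects is identified if and only if, at some assignment, assigning one more peer does not move own take-up. Both conditions are testable. VB's identification result is a special case.

Second, Theorem \ref{thm:bound} shows that the instrument remains informative about direct effects when the first condition fails. Suppose that conditional Wald estimands are averaged over $L$ intermediate values of the number of assigned peers, and that on average $\lambda$ peers change their behavior in that range. Counting these peers bounds the bias by a multiple of $\lambda/L$, which need not vanish as groups grow. I show that the bias is in fact at most a multiple of $\sqrt{\lambda}/L$. The bound is explicit and identified from the first stage. It needs no smoothness or monotonicity of outcomes.

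Third, Theorem \ref{thm:sharp} shows that the largest possible width of the identified set for this direct effect has exact order
\[
\min\{\lambda,\sqrt{\lambda},\sqrt{L}\}/L .
\]
When $\lambda$ and $L$ are proportional to the group size $n$, this is $n^{-1/2}$. I also show that spillover effects do not benefit from large groups in the same way, and I give an extension to arbitrary monotone take-up.

Much of the literature restricts spillovers in take-up. \citet{KI} and \citet{DGOS} rule them out. \citet{IJM} and \citet{HY} restrict how the assignment of a noncomplier can affect outcomes, and their complier effects may include effects that run through peers' take-up. \citet{KLH} weaken monotonicity in pairs, and \citet{AMSS} compute sharp bounds in discrete models by linear programming.

The closest papers are \citet{NO} and \citet{Wu}. The former bound effects with several peers by combining an irrelevance condition with monotone treatment response and selection. They obtain point identification when certain spillover compliers are absent. The latter gives conditions on propensity scores that point identify local effects in a threshold-crossing model, and uses them to explain the role of OSN with binary instruments. The sufficiency half of Theorem \ref{thm:exact} rests on the same idea as these papers and VB, which is to compare assignments that hold one channel fixed. The necessity half starts from the row-space criterion of \citet{Goff}; see also \citet{HP}. To my knowledge, the solution of that criterion for every group size and weighting, the square-root bound and the matching lower bound are new.

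Section \ref{sec:setup} gives the setup and Section \ref{sec:itt} decomposes intention-to-treat parameters. Section \ref{sec:id} contains the main results. Section \ref{sec:est} discusses estimation, Section \ref{sec:ext} gives the extension and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\section{Setup}\label{sec:setup}

Groups are independent and identically distributed, and I omit the group index. Each group has $n=m+1\ge2$ members. Unit $i$ has a binary assignment $Z_i$, a binary treatment $D_i$ and an integrable outcome $Y_i$. Let $W_i=\sum_{j\ne i}Z_j$ and $S_i=\sum_{j\ne i}D_j$. The researcher knows the joint distribution of $(Y_j,D_j,Z_j)_{j=1}^n$.

\begin{assumption}[IV model for general group size]\label{as}$ $
\begin{enumerate}[(a)]
\item Exclusion and exchangeability: $D_i=D_i(Z_i,W_i)$ and $Y_i=Y_i(D_i,S_i)$ for potential treatments $D_i(z,w)$ and integrable potential outcomes $Y_i(d,s)$.
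\item Independence: the collection $\mathcal U$ of all potential treatments and outcomes in the group is independent of $(Z_1,\dots,Z_n)$. The law of $\mathcal U$ is invariant to permutations of the members. Every value of $(Z_i,W_i)$ has positive probability.
\item Monotonicity: $D_i(0,0)\le\dots\le D_i(0,m)\le D_i(1,0)\le\dots\le D_i(1,m)$.
\item Relevance: $\P[D_i(1,0)>D_i(0,m)]>0$.
\end{enumerate}
\end{assumption}

This is the model in Section 7.2 of VB without IPT. I read his requirement of identically distributed members as permutation invariance. If the design treats members symmetrically, this can always be arranged by labeling them at random. Types may be arbitrarily dependent within a group, and outcomes may depend on all of them.

A \emph{population} is a law of $\mathcal U$ satisfying Assumption \ref{as}. The \emph{identified set} of a parameter consists of its values over all populations that generate the observed distribution. The parameter is \emph{identified} if this set is a point.

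\subsection{Compliance Types}

The type $\xi_i$ records the first entry of the chain in Assumption \ref{as}(c) that equals one. This entry is $(0,0)$ for always-takers, $(0,k)$ for social compliers $SC(k)$, $(1,0)$ for compliers $C$ and $(1,k)$ for group compliers $GC(k)$, where $1\le k\le m$. Never-takers have no such entry. The classes $GC(0)$ and $SC(n)$ are empty, and $SC$ and $GC$ denote the unions over $k$. Write $\xi=(\xi_1,\dots,\xi_n)$ and
\[
p(z,w)=\E[D_i|Z_i=z,W_i=w],\qquad \mu(z,w)=\E[Y_i|Z_i=z,W_i=w].
\]
As VB shows, the type shares are the increments of $p$ along the chain, so they are identified.

To define the potential number of treated peers, order the peers of $i$ uniformly at random, independently of $\mathcal U$, and assign the first $w$:
\[
S_i(z,w)=\sum_{\text{first $w$ peers}}D_j(1,w-1+z)+\sum_{\text{other peers}}D_j(0,w+z).
\]
This is nondecreasing in $z$ and in $w$. Given $(Z_i,W_i)=(z,w)$, the triple $(D_i,S_i,Y_i)$ has the law of $\big(D_i(z,w),S_i(z,w),Y_i(D_i(z,w),S_i(z,w))\big)$. A peer reacts to $Z_i$ exactly when it is assigned and of type $GC(w)$, or unassigned and of type $SC(w+1)$. The effect of own assignment on peers' take-up is therefore
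\begin{equation}\label{eq:kappa}
\kappa_w=\E[S_i(1,w)-S_i(0,w)]=w\,\P[GC(w)]+(m-w)\,\P[SC(w+1)].
\end{equation}

\subsection{Causal Parameters and Estimands of Interest}

\begin{definition}[Local effects]\label{def:local}
A local direct effect and a local spillover effect are, respectively, parameters of the form
\[
\frac{\E\sum_{s=0}^m h_s(\xi)\{Y_i(1,s)-Y_i(0,s)\}}{\E\sum_{s} h_s(\xi)},\qquad
\frac{\E\sum_{d=0}^1\sum_{s=0}^{m-1} h_{ds}(\xi)\{Y_i(d,s+1)-Y_i(d,s)\}}{\E\sum_{d,s} h_{ds}(\xi)},
\]
where the weights are nonnegative functions and the denominators are positive.
\end{definition}

This covers every subpopulation defined by own and peers' types, and all mixtures of such subpopulations. The leading example is indexed by a probability vector $\omega$ on $\{0,\dots,m\}$. Let $\Delta_\omega=\sum_w\omega_w\{p(1,w)-p(0,w)\}$, which is at least $\P[C]$, and define
\[
\theta_\omega=\frac1{\Delta_\omega}\sum_w\omega_w\,\E\Big[\{D_i(1,w)-D_i(0,w)\}\{Y_i(1,S_i(1,w))-Y_i(0,S_i(1,w))\}\Big].
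\]
This is the average effect of own treatment on units moved by their own assignment, \emph{holding the number of treated peers fixed}. Its observable counterpart is the averaged conditional Wald estimand
\[
\beta_\omega=\frac1{\Delta_\omega}\sum_w\omega_w\{\mu(1,w)-\mu(0,w)\}.
\]
I write $\theta_w$ and $\beta_w$ when $\omega$ is the point mass at $w$.

\section{Intention-to-Treat Parameters}\label{sec:itt}

Adding and subtracting $Y_i(D_i(0,w),S_i(1,w))$ in each intention-to-treat contrast $\mu(1,w)-\mu(0,w)$ gives
\begin{equation}\label{eq:bias}
\Delta_\omega(\beta_\omega-\theta_\omega)=\sum_w\omega_w\,\E\big[Y_i(D_i(0,w),S_i(1,w))-Y_i(D_i(0,w),S_i(0,w))\big].
\end{equation}
The right-hand side is the effect of own assignment that runs through peers' take-up. For outcomes in $[0,1]$, its absolute value is at most
\begin{equation}\label{eq:count}
\sum_w\omega_w\,\P[S_i(1,w)\ne S_i(0,w)]\le\sum_w\omega_w\kappa_w .
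\end{equation}
This counting bound does not shrink with group size. For example, take $\omega$ uniform and let a fixed share of units be group compliers with thresholds spread evenly. Then $\sum_w\omega_w\kappa_w=\P[GC]/2$ for every $n$.

\section{Identification Under Two-sided Noncompliance}\label{sec:id}

\subsection{Point Identification}

Let $\Xi$ be the set of types with positive share. A population has \emph{full support} if potential outcomes take values in a finite set with at least two elements, and every combination of a vector in $\Xi^n$ with potential outcomes for all members has positive probability. This excludes identification that arises only because some probabilities are zero. Every first stage allowed by the model is generated by a population with full support.

\begin{theorem}[Necessary and sufficient conditions]\label{thm:exact}
Suppose Assumption \ref{as} holds.
\begin{enumerate}[(a)]
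\item If $\kappa_w=0$ for some $w$, then $\theta_w=\beta_w$. If $\kappa_w>0$ for all $w$ and the population has full support, then no local direct effect is identified.
\item If $p(z,w+1)=p(z,w)$ for some $z$ and $w<m$, then
\[
\frac{\mu(z,w+1)-\mu(z,w)}{\E[S_i|Z_i=z,W_i=w+1]-\E[S_i|Z_i=z,W_i=w]}
\]
is a local spillover effect, with $h_{ds}(\xi)=\P[D_i(z,w)=d,\ S_i(z,w)\le s<S_i(z,w+1)\,|\,\xi]$. If there is no such $(z,w)$ and the population has full support, then no local spillover effect is identified.
\end{enumerate}
\end{theorem}

Under OSN both conditions hold with $z=w=0$. For $n=2$ the two estimands then equal $\E[Y_i(1,0)-Y_i(0,0)|\xi_i=C]$ and $\E[Y_i(0,1)-Y_i(0,0)|\xi_j=C]$, which is VB's Corollary 1. In pairs, each condition is equivalent to $\P[SC]\,\P[GC]=0$. In larger groups, always-takers, social compliers and group compliers may all be present, provided that suitable thresholds are unoccupied. The negative statements cover every use of the data, including comparisons of peers with different assignments within a group.

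\subsection{Bounds on Direct Effects}

From now on all populations have outcomes in $[0,1]$. Define
\begin{align*}
\lambda_\omega&=m\sum_{w:\,\omega_w>0}\big(\P[GC(w)]+\P[SC(w+1)]\big),\\
\eta_\omega&=\frac nm\max_w\ \omega_w\max\left\{\sqrt{\frac{w}{n-w}},\sqrt{\frac{m-w}{w+1}}\right\}.
\end{align*}
The first quantity is the expected number of peers who can react to $Z_i$ on the support of $\omega$, and it is identified. The second is known. It has the order of $\max_w\omega_w$ when $w/m$ stays away from zero and one on the support.

\begin{theorem}[Square-root bound]\label{thm:bound}
Under Assumption \ref{as}, for every $n\ge2$ and every $\omega$,
\[
|\beta_\omega-\theta_\omega|\le\frac1{\Delta_\omega}\min\Big\{\sum_w\omega_w\kappa_w,\ \ \pi\,\eta_\omega\sqrt{2\lambda_\omega}\Big\}.
\]
\end{theorem}

To see where the square root comes from, consider a group with $T$ group compliers. When a typical one reaches its threshold, many of the others already follow their assignment and many still refuse. Random assignment over these two sets spreads the number of treated peers over about $\sqrt T$ values. One more treated peer then changes the mean of any bounded outcome by at most order $T^{-1/2}$. Each peer crosses its threshold only once, so the total is of order $\sqrt T$.

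\subsection{Sharpness}

The estimand $\beta_\omega$ ignores the observed take-up of peers. The next result shows that using this information cannot improve the worst-case rate.

Fix $\epsilon\in(0,1/2)$ and let $L=1/\max_w\omega_w$. Call $\omega$ \emph{$\epsilon$-regular} if it is unimodal, is supported on $[\epsilon m,(1-\epsilon)m]$, and satisfies $\omega_w\ge\epsilon/L$ for at least $\epsilon L$ values of $w$. The uniform distribution on any $L$ consecutive integers in that range is an example. Let $\mathcal D_n(\omega,\lambda)$ be the supremum of the diameter of the identified set of $\theta_\omega$, over populations with $\lambda_\omega\le\lambda$ and $\Delta_\omega\ge1/2$.

\begin{theorem}[Exact order of the identified set]\label{thm:sharp}
There are positive constants $c_1,c_2,n_0$, depending only on $\epsilon$, such that for all $n\ge n_0$, all $\epsilon$-regular $\omega$ and all $\lambda\ge0$,
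\[
c_1\,\frac{\min\{\lambda,\sqrt\lambda,\sqrt L\}}{L}\ \le\ \mathcal D_n(\omega,\lambda)\ \le\ c_2\,\frac{\min\{\lambda,\sqrt\lambda,\sqrt L\}}{L}.
\]
The right-hand side also bounds $|\beta_\omega-\theta_\omega|$ over this class. The lower bound holds for every assignment design, and already for populations with OSN and binary outcomes.
\end{theorem}

Suppose a fixed share of units may be social or group compliers, so that $\lambda$ is proportional to $n$. At a single intermediate value of $w$, the worst-case width stays bounded away from zero. Averaging over order $\sqrt n$ values, the range produced by independent assignment with a fixed probability, gives order $n^{-1/4}$. Averaging over order $n$ values, the range produced by randomizing the saturation over an interval, gives order $n^{-1/2}$.

\begin{remark}[Scope]
Sharpness here means worst-case sharpness up to constants, which I have not optimized. For a particular distribution, the identified set can be much shorter than the interval in Theorem \ref{thm:bound}.
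\end{remark}

Spillover effects behave differently. For $0\le w_0<w_1\le m$, let
\[
\psi=\sum_{w=w_0}^{w_1-1}\E\big[Y_i(D_i(0,w),S_i(0,w+1))-Y_i(D_i(0,w),S_i(0,w))\big]
\]
be the part of $\mu(0,w_1)-\mu(0,w_0)$ that is due to peers' treatments. Let $q=p(0,w_1)-p(0,w_0)$.

\begin{proposition}[Spillover effects]\label{prop:spill}
Under Assumption \ref{as}, $|\mu(0,w_1)-\mu(0,w_0)-\psi|\le q$. For every $n$ and every $q\in[0,1)$, there is a population for which the identified set of $\psi$ has diameter at least $q$.
\end{proposition}

\section{Estimation and Inference}\label{sec:est}

Consider the 2SLS regression of $Y_i$ on $D_i$ and indicators for $W_i$, with $Z_i$ as the instrument. Let $N_{zw}$ count the observations with $(Z_i,W_i)=(z,w)$. Partialling out the indicators shows that the coefficient on $D_i$ is the sample analog of $\beta_\omega$, with $\omega_w\propto N_{1w}N_{0w}/(N_{1w}+N_{0w})$. In a symmetric design, the limiting weights are $\omega_w\propto\P[W_i=w]\operatorname{Var}(Z_i|W_i=w)$.

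\begin{corollary}[2SLS under randomized saturation]\label{cor}
Suppose Assumption \ref{as} holds, each group draws $Q$ uniformly on $[0,1]$, and its members are assigned independently with probability $Q$. Then the 2SLS estimand $\beta_\omega$ satisfies
\[
|\beta_\omega-\theta_\omega|\le\frac{14}{\Delta_\omega}\sqrt{\frac{\P[SC]+\P[GC]}{n}} .
\]
\end{corollary}

For inference, fix $n$ and $\omega$ and let the number of groups grow. Let $\hat M(t)$ be the sample analog of $M(t)=\Delta_\omega(\beta_\omega-t)$, with cluster-robust standard error $\hat\sigma(t)$. Theorem \ref{thm:bound} gives $|M(\theta_\omega)|\le\pi\eta_\omega\sqrt{2m}$. If the limiting variance is positive, the central limit theorem implies that the widened Anderson--Rubin set
\[
\big\{t:\ |\hat M(t)|\le\pi\eta_\omega\sqrt{2m}+z_{1-\alpha/2}\,\hat\sigma(t)\big\}
\]
has asymptotic coverage at least $1-\alpha$, where $z_{1-\alpha/2}$ is the normal quantile. One may replace $m$ by a $1-\alpha'$ upper confidence limit for $\lambda_\omega$, at a cost of $\alpha'$ in coverage.

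\section{Generalizations and Extensions}\label{sec:ext}

Take-up may depend on which peers are assigned, for example through an unobserved network. Suppose now that $D_i$ is any coordinatewise nondecreasing function of $(Z_1,\dots,Z_n)$. Outcomes are still $Y_i(d,s)\in[0,1]$. The design is that of Corollary \ref{cor}, with $Q$ observed and $(Q,Z_1,\dots,Z_n)$ independent of $\mathcal U$.

The parameter must change. If members form couples and both partners are treated whenever either is assigned, then $S_i$ has the parity of $D_i$. For each $s$, one of $Y_i(1,s)$ and $Y_i(0,s)$ is then never observed. I therefore hold fixed the total number of treated members, $N=\sum_jD_j$.

Let $y_i(d,t)=Y_i(d,t-d)$, with $t-d$ truncated to $[0,m]$, and let $D_i^z$ be the take-up of $i$ when $Z_i$ is set to $z$. Put $H_i=(1-Q)Z_i(D_i^1-D_i^0)\ge0$ and
\[
\tilde\theta=\frac{\sum_i\E[H_i\{y_i(1,N)-y_i(0,N)\}]}{\sum_i\E[H_i]},\qquad
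\tilde\beta=\frac{\sum_i\E[(Z_i-Q)Y_i]}{\sum_i\E[(Z_i-Q)D_i]}.
\]
The first-stage coefficient is $\tilde\Delta=6n^{-1}\sum_i\E[(Z_i-Q)D_i]$.

\begin{proposition}[Arbitrary monotone take-up]\label{prop:gen}
In this setting, if $\tilde\Delta>0$, then
\[
|\tilde\beta-\tilde\theta|\le\frac{5}{\tilde\Delta}\sqrt{\frac{\log(n+1)}{n}} .
\]
\end{proposition}

I do not claim that this last rate is sharp.

\section{Conclusion}\label{sec:concl}

Without restrictions on how outcomes vary with peers' types, point identification of local effects requires an exact zero in the first stage. One-sided noncompliance is one way to obtain such a zero. When there is none, 2SLS still recovers a complier direct effect up to an explicit error. Under randomized saturation this error is $O(n^{-1/2})$, and for regular weights no estimand improves on the worst-case rate of the averaged Wald estimand. Large groups give no comparable guarantee for spillover effects.

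\appendix

\section{Proofs of Main Results}

I call a pair $(z,w)$ an \emph{arm}, and the total number of assignments $k=z+w$ its \emph{level}.

\subsection{Proof of Theorem \ref{thm:exact}}

\paragraph{Sufficiency.} If $\kappa_w=0$, monotonicity gives $S_i(1,w)=S_i(0,w)$ almost surely, and \eqref{eq:bias} gives $\theta_w=\beta_w$. If $p(z,w+1)=p(z,w)$, then $D_i(z,w+1)=D_i(z,w)$ almost surely. Telescoping $Y_i(D_i(z,w),s)$ from $s=S_i(z,w)$ to $s=S_i(z,w+1)$ and averaging over the ordering of peers gives the stated weights. Their total is $\E[S_i(z,w+1)-S_i(z,w)]\ge\P[C]>0$.

Necessity takes four steps. By permutation invariance, the weights in Definition \ref{def:local} can be taken to be symmetric in the peers' types.

\paragraph{Step 1: the row-space criterion.} Write the numerator of a local effect as $\E\sum_{d,s}c_{ds}(\xi)Y_i(d,s)$. Let $\mathbf D_\xi(\mathbf z)$ be the take-up vector of a group with types $\xi$ under assignment $\mathbf z$. Let $V_{ds}$ be the span of the functions $\xi\mapsto\1\{\mathbf D_\xi(\mathbf z)=\mathbf d\}$ on $\Xi^n$, over all $\mathbf z$ and all $\mathbf d$ with $d_i=d$ and $\sum_{j\ne i}d_j=s$. I claim that identification implies $c_{ds}\in V_{ds}$ for all $(d,s)$.

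Otherwise, let $g\ne0$ be the residual from the Euclidean projection of some $c_{ds}$ on $V_{ds}$. It is symmetric in the peers, because $V_{ds}$ is invariant to permuting them. Fix two outcome values $y\ne y'$. For each $\xi$, move signed mass $\tau g(\xi)$ from the configuration in which all potential outcomes equal $y$ to the one in which only $Y_i(d,s)$ is changed to $y'$. These configurations yield the same data unless $(D_i,S_i)=(d,s)$. In that case the changes cancel after summing over $\xi$, since $g\perp V_{ds}$.

Make the corresponding change for every other member. This restores permutation invariance and has no further effect on the law of $(\xi,Y_i(\cdot,\cdot))$. By full support, the result is a population for small $\tau>0$. It has the same observed distribution and the same law of $\xi$, but the numerator has changed by $\tau(y'-y)\|g\|^2\ne0$. This proves the claim.

\paragraph{Step 2: polynomials.} Let $\mathcal E$ be the set of distinct values of $p$ in $(0,1)$. Every type in $\Xi$ has the same take-up at arms with the same $p$, and $\Xi$ consists of the $|\mathcal E|+1$ resulting threshold rules. A distribution on $\Xi$ is described by its take-up probability $x_e$ at arms with $p=e$. Here $x_0=0$ and $x_1=1$, and every strictly increasing vector $(x_e)_{e\in\mathcal E}$ in $(0,1)$ gives a distribution that charges all of $\Xi$.

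Draw the types independently, using parameters $t$ for unit $i$ and $x$ for each peer, and denote expectations by bars. These are polynomials in $(t,x)$, so identities between them extend to all real arguments. A nonnegative function $h$ with $\bar h\equiv0$ vanishes on $\Xi^n$.

Let $a_k=p(0,k)$ for $0\le k\le m$ and $b_k=p(1,k-1)$ for $1\le k\le n$. For an arm $(z,w)$ of level $k$, let $U^s_{zw}$ be the span of
\begin{equation}\label{eq:basis}
x_{b_k}^{u}(1-x_{b_k})^{v}\,x_{a_k}^{s-u}(1-x_{a_k})^{m-s-v},\qquad 0\le u\le s,\quad 0\le v\le m-s,\quad u+v=w,
\end{equation}
where factors with exponent zero are omitted. If $c\in V_{1s}$, then $\bar c=\sum_{z,w}t_{p(z,w)}F_{zw}(x)$ for some $F_{zw}\in U^s_{zw}$. The same holds for $c\in V_{0s}$ with $1-t_{p(z,w)}$ in place of $t_{p(z,w)}$.

\paragraph{Step 3: direct effects.} Suppose $\kappa_w>0$ for all $w$. By \eqref{eq:kappa} and relevance,
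\[
0\le a_0<a_1\le\dots\le a_m<b_1\le\dots\le b_m<b_n\le1,
\]
and $(a_k,b_k)\ne(a_{k+1},b_{k+1})$ for $1\le k<m$. In particular, only $a_0$ and $b_n$ can lie outside $\mathcal E$. I first show that, for each $s$,
\begin{equation}\label{eq:indep}
F_{zw}\in U^s_{zw}\ \text{ and }\ \sum_{z,w}F_{zw}=0\quad\Longrightarrow\quad F_{zw}=0\ \text{ for all }(z,w).
\end{equation}

If $s=0$, each nonzero $U^s_{zw}$ is spanned by one monomial in the variables $1-x_e$. Its degree in the $b$-variables is $w$, and $\kappa_w>0$ distinguishes the monomials of $(0,w)$ and $(1,w)$. The monomials are thus distinct, which gives \eqref{eq:indep}. If $s=m$, use the variables $x_e$ and the degree $m-w$ in the $a$-variables.

Now let $0<s<m$. The arm $(0,0)$ contributes zero if $a_0=0$, and the arm $(1,m)$ contributes zero if $b_n=1$. Form the graph on $\mathcal E$ with edges $\{a_k,b_k\}$, $1\le k\le m$. Each edge has an endpoint that belongs to no earlier edge, so the edges are distinct and the graph is a forest.

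Fix $k$ and delete its edge. Set $x_e=\alpha$ on the component of $a_k$, and $x_e=\alpha'$ on the rest of $\mathcal E$, which contains $b_k$. Write
\[
M_{uv}=(\alpha')^u(1-\alpha')^v\alpha^{s-u}(1-\alpha)^{m-s-v}.
\]
An arm of level $k$ with $0<w<m$ contributes a combination of the $M_{uv}$ with $u+v=w$, with the same coefficients as in \eqref{eq:basis}. The two arms of a level have different $w$. Every other arm contributes a multiple of $M_{00}$ or $M_{s,m-s}$. The $M_{uv}$ are linearly independent: after division by $M_{00}$ they are distinct monomials in $\big(\alpha'/\alpha,(1-\alpha')/(1-\alpha)\big)$, and the range of this pair contains an open set. As $k$ was arbitrary, $F_{zw}=0$ whenever $0<w<m$. The four remaining terms are multiples of $x_e^s(1-x_e)^{m-s}$ for the distinct values $e=a_0,a_1,b_m,b_n$, so they vanish too. This proves \eqref{eq:indep}.

If a local direct effect is identified, Step 1 gives $h_s\in V_{1s}\cap V_{0s}$. Hence
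\[
\bar h_s=\sum_{z,w}t_{p(z,w)}F_{zw}=\sum_{z,w}(1-t_{p(z,w)})G_{zw},\qquad F_{zw},G_{zw}\in U^s_{zw}.
\]
Setting $t_e=0$ for all $e\in\mathcal E$ gives $\sum_{p(z,w)=1}F_{zw}=\sum_{p(z,w)<1}G_{zw}$. By \eqref{eq:indep}, $G_{zw}=0$ whenever $p(z,w)<1$. Thus $\bar h_s\equiv0$ for all $s$, contradicting the positive denominator.

\paragraph{Step 4: spillover effects.} If the condition in (b) fails, relevance implies that $p$ is injective. Fix $d$. Here $c_{ds}=h_{d,s-1}-h_{ds}$ with $h_{d,-1}=h_{dm}=0$, so $\sum_sc_{ds}=0$. If the effect is identified, represent each $\bar c_{ds}$ as in Step 2, with coefficients $F^s_{zw}$.

The nonzero polynomials among the $t_{p(z,w)}$ are linearly independent, and so are those among the $1-t_{p(z,w)}$. Hence $\sum_sF^s_{zw}=0$ for every arm whose factor is nonzero. For a fixed arm, the nonzero polynomials \eqref{eq:basis}, taken over all $s$, are linearly independent. Indeed, they are products of Bernstein basis polynomials in distinct variables, except at $(0,0)$ when $a_0=0$ and at $(1,m)$ when $b_n=1$, where only one is nonzero. So $\bar c_{ds}\equiv0$ for all $s$. Then $\bar h_{ds}\equiv0$ for all $(d,s)$, again a contradiction. $\square$

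\subsection{Proof of Theorem \ref{thm:bound}}

I use two published facts. A hypergeometric variable has the law of a sum of independent Bernoulli variables \citep{VM}. If such a sum has standard deviation $\sigma>0$, each of its point probabilities is at most $0.47/\sigma$ \citep{BCV}.

\begin{lemma}[One-step smoothing]\label{lem}
Let $X$ count the marked items in $v$ draws without replacement from $c$ marked and $u$ unmarked items, where $c+u=n-2$. For every $y:\mathbb Z\to[0,1]$,
\[
|\E y(X+1)-\E y(X)|\le\frac{n}{\sqrt{(v+1)(m-v)}}\sqrt{\frac1{c+1}+\frac1{u+1}} .
\]
\end{lemma}

\begin{proof}
The law of $X$ is unimodal, so the left side is at most $\max_x\P[X=x]$. Let $M=n-2$ and $\Pi=(v+1)(M-v+1)(c+1)(u+1)$. The right side equals $\sqrt{n^3/\Pi}$. If one of $v,M-v,c,u$ is zero, then $\Pi\le n^3/4$ and there is nothing to prove. Otherwise, use the inequality $ab\ge(a+1)(b+1)(M-1)/(2M)$, valid for positive integers with $a+b=M$. It gives
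\[
4\operatorname{Var}(X)=\frac{4v(M-v)cu}{M^2(M-1)}\ge\frac{(M-1)\Pi}{M^4}\ge\frac{\Pi}{n^3},
\]
and the two cited facts complete the proof.
\end{proof}

Condition on $\mathcal U$. Set $D_j(1,-1)=D_j(1,0)$ and $D_j(0,n)=D_j(0,m)$. At level $k$, call peer $j$ a \emph{refuser} if $D_j(1,k-1)=0$, a \emph{taker} if $D_j(0,k)=1$, and a \emph{follower} otherwise. Let $F_d(k,v)$ be the mean of $Y_i(d,S)$, where $S$ is the number of level-$k$ takers plus the number of level-$k$ followers among $v$ randomly selected peers. By \eqref{eq:bias},
\[
\Delta_\omega(\beta_\omega-\theta_\omega)=\E\sum_w\omega_wB_w,\qquad B_w=F_{d_w}(w+1,w)-F_{d_w}(w,w),\qquad d_w=D_i(0,w).
\]

Between levels $w$ and $w+1$, peers of type $GC(w)$ change from refusers to followers, and peers of type $SC(w+1)$ change from followers to takers. Make these changes one at a time, in increasing order of $w$. At each change, let $c$ be the current number of followers among the other $n-2$ peers, and let $u=n-2-c$.

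A change by a group complier matters only if that peer is selected. This has probability $w/m$ and leaves $w-1$ draws among the others. A change by a social complier matters only if that peer is not selected. This has probability $(m-w)/m$ and leaves $w$ draws. In either case $S$ rises by one. By Lemma \ref{lem}, the change contributes at most
\[
\eta_\omega\sqrt{1/(c+1)+1/(u+1)}
\]
to $\omega_w|B_w|$.

Fix a set $\mathcal W$ of values of $w$. Let $T_G$ and $T_S$ count the group and social compliers that change at some $w\in\mathcal W$. When the $j$th of these group compliers changes, the earlier ones are followers and the later ones are refusers. Hence $c\ge j-1$ and $u\ge T_G-j$. When the $j$th social complier changes, the earlier ones are takers and the later ones are followers. Hence $u\ge j-1$ and $c\ge T_S-j$. By convexity of the integrand,
\[
\sum_{j=1}^T\sqrt{\frac1j+\frac1{T+1-j}}\le\int_{1/2}^{T+1/2}\frac{\sqrt{T+1}\,dx}{\sqrt{x(T+1-x)}}=2\sqrt{T+1}\,\arcsin\frac T{T+1}\le\pi\sqrt T .
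\]
Therefore
\begin{equation}\label{eq:sqrt}
\sum_{w\in\mathcal W}\omega_w|B_w|\le\pi\eta_\omega\big(\sqrt{T_G}+\sqrt{T_S}\big)\le\pi\eta_\omega\sqrt{2(T_G+T_S)} .
\end{equation}
If $\mathcal W$ is the support of $\omega$, then $\E[T_G+T_S]=\lambda_\omega$, and Jensen's inequality gives the second bound in the theorem. The first is \eqref{eq:count}. $\square$

\subsection{Proof of Theorem \ref{thm:sharp}: Upper Bound}

The quantities $\beta_\omega$, $\lambda_\omega$ and $\Delta_\omega$ are identified, so it suffices to bound $\Delta_\omega|\beta_\omega-\theta_\omega|$. We have $\sum_w\omega_w\kappa_w\le\lambda/L$ and $\eta_\omega\le2/(L\sqrt\epsilon)$. Theorem \ref{thm:bound} thus gives the orders $\lambda/L$ and $\sqrt\lambda/L$. It remains to obtain $L^{-1/2}$.

Condition on $\mathcal U$. The number $R_k$ of level-$k$ refusers is nonincreasing in $k$, and the number $A_k$ of takers is nondecreasing. Split the support of $\omega$ into the intervals
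\[
\mathcal W_0=\{w:R_w>L\},\quad \mathcal W=\{w:R_w\le L,\ A_{w+1}\le L\},\quad \mathcal W_1=\{w:R_w\le L,\ A_{w+1}>L\}.
\]
For $\mathcal W$ we have $T_G,T_S\le L$, so by \eqref{eq:sqrt} it contributes at most $2\pi\eta_\omega\sqrt L$.

For $w\in\mathcal W_z$, put $k=w+z$, $d=d_w$ and $J_{dz}(w)=F_d(w,w-1+z)$. Then
\[
B_w=\{J_{dz}(w+1)-J_{dz}(w)\}-\{F_d(k,k)-F_d(k,k-1)\}.
\]
Since $d_w$ is monotone, $\mathcal W_0\cup\mathcal W_1$ splits into at most three intervals on which $(d,z)$ is constant. Write $\omega_w=\int_0^{1/L}\1\{\omega_w>t\}\,dt$. Each set $\{w:\omega_w>t\}$ is an interval, so the first differences telescope. They contribute at most $3/L$ in total.

For the second difference, let $f$ be the number of level-$k$ followers, so that $m-f>L$. The difference is zero if $f=0$. Otherwise the additional selected peer is a follower with probability $f/m$. Lemma \ref{lem} with $(v,c,u)=(k-1,f-1,m-f)$ gives
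\[
|F_d(k,k)-F_d(k,k-1)|\le\frac fm\,\frac{n}{\sqrt{k(n-k)}}\Big(\frac1{\sqrt f}+\frac1{\sqrt L}\Big)\le\frac{4}{\epsilon\sqrt L},
\]
because $k\ge\epsilon m$, $n-k\ge\epsilon m$ and $L\le m$. Adding the three contributions and taking expectations proves the bound. $\square$

\subsection{Proof of Theorem \ref{thm:sharp}: Lower Bound}

I construct two populations with exactly the same observed distribution and different values of $\theta_\omega$. Let $K=2^{13}/\epsilon^2$ and $n\ge8K$. Let $\ell\ge1$ be an integer with $\ell^2\le\min\{\lceil\epsilon L\rceil,n/(8K)\}$, and put $\delta=K\ell/n$. Then $4\ell\delta\le1/2$.

\paragraph{Step 1: take-up.} By regularity, there are $\ell^2$ consecutive levels $k$ with $\omega_{k-1}\ge\epsilon/L$. They satisfy $\epsilon K\ell\le k\delta\le K\ell$. Split them into consecutive blocks $j=1,\dots,\ell$ of length $\ell$. Let $k_j$ be the first level of block $j$, and let $r_j=(4\ell+1-2j)\delta$.

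Each group draws an unobserved refusal curve $r(k)$. The curve equals $4\ell\delta$ before the first block and $2\ell\delta$ after the last. On block $j$, independently across blocks, it follows one of these paths, where $1\le t\le\ell$:
\begin{itemize}
\item $\gamma^0$, which equals $r_j$ throughout;
\item $\gamma_t^+$, which equals $r_j+\delta$ on the first $t$ levels and $r_j$ on the others;
\item $\gamma_t^-$, which equals $r_j-\delta$ on the last $t$ levels and $r_j$ on the others.
\end{itemize}
Each $\gamma^\pm_t$ receives probability $1/(5\ell)$, and each of $\gamma^0,\gamma^+_\ell,\gamma^-_\ell$ receives a further $1/5$. The curve is nonincreasing, because $r_j-\delta=r_{j+1}+\delta$.

Using independent uniform variables $V_i$, set $D_i(0,w)=0$ and $D_i(1,w)=\1\{V_i>r(w+1)\}$. Monotonicity and OSN hold. Moreover, $\Delta_\omega\ge\P[C]\ge1/2$ and $\lambda_\omega\le2m\ell\delta\le2K\ell^2$.

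\paragraph{Step 2: likelihood ratios.} Let $\mathcal S_j$ be the set of integers within $\epsilon K\ell/16$ of $k_j(1-r_j)$. Consecutive centers increase by at least $2k_j\delta\ge2\epsilon K\ell$, so these sets are disjoint. For $k$ in block $j$, the mean $k(1-r_j)$ is within $\ell\le\epsilon K\ell/32$ of the center. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\P[\operatorname{Bin}(k,1-r_j)\in\mathcal S_j]\ge1-\frac{4K\ell^2}{(\epsilon K\ell/32)^2}=\frac12 .
\end{equation}
For such $k$ and $s\in\mathcal S_j$, the number $x=1-s/k$ satisfies $|x-r_j|\le\delta/8$. In particular $0<s<k$. Define
\[
\rho(r)=\frac{r^{k-s}(1-r)^s}{r_j^{k-s}(1-r_j)^s},\qquad \rho_\pm=\rho_\pm(k,s)=\rho(r_j\pm\delta).
\]
Differentiating $\log\rho$ gives
\[
-\log\rho_\pm=k\int_0^\delta\frac{t\mp(x-r_j)}{(r_j\pm t)(1-r_j\mp t)}\,dt .
\]
The denominator lies in $[\ell\delta,4\ell\delta]$. The integral is therefore at most $9\delta/(8\ell)$, and at least
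\[
\frac{(7\delta/8)^2}{8\ell\delta}-\frac{(\delta/8)^2}{2\ell\delta}\ge\frac{\delta}{12\ell}.
\]
Also, raising $k$ by one multiplies $\rho_\pm$ by $1\pm\delta/r_j$, and $\delta/r_j\le1/(2\ell)$. Within a block we thus have
\begin{equation}\label{eq:rho}
e^{-2K}\le\rho_\pm\le e^{-\epsilon K/12}\le\tfrac12,\qquad |\rho_\pm(k+1,s)-\rho_\pm(k,s)|\le\frac1{4\ell}.
\end{equation}

\paragraph{Step 3: a perturbation.} Fix $s\in\mathcal S_j$. For $k$ in block $j$, put $\phi_+(k)=-(1-\rho_-(k,s))$ and $\phi_-(k)=1-\rho_+(k,s)$. Define a signed measure $\nu_s$ of total mass zero on the paths of the block by
\[
\sum_{t'\ge t}\nu_s(\gamma^+_{t'})=\phi_+(k_j+t-1),\qquad \sum_{t'\ge t}\nu_s(\gamma^-_{t'})=\phi_-(k_j+\ell-t),\qquad 1\le t\le\ell .
\]
Thus $\nu_s\{r(k)=r_j\pm\delta\}=\phi_\pm(k)$. By \eqref{eq:rho}, $|\nu_s(\gamma_t^\pm)|\le1/(4\ell)$ for $t<\ell$. The other three masses are at most one in absolute value; for $\gamma^0$ this holds because $\phi_+$ and $\phi_-$ have opposite signs. Hence the density $g_s$ of $\nu_s$ with respect to the path distribution satisfies $|g_s|\le5$ and $\E g_s=0$. For $k$ in block $j$,
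\begin{equation}\label{eq:null}
\E[g_s\,\rho(r(k))]=\phi_+(\rho_+-1)+\phi_-(\rho_--1)=0 .
\end{equation}
For $k$ outside block $j$, $g_s$ is independent of $r(k)$, so it is orthogonal to every function of $r(k)$. Set $g_s=0$ if $s$ belongs to no $\mathcal S_j$.

\paragraph{Step 4: two equivalent populations.} In both populations, $Y_i(1,s)=0$, and $Y_i(0,s)=Y(s)$ is a Bernoulli variable shared by all members. Given the curve, the $Y(s)$ are independent of each other and of the $V_i$. Their conditional means are $1/2$ under $P_0$ and $1/2+g_s/10$ under $P_1$. Both populations satisfy Assumption \ref{as}.

Fix an assignment of level $k$ and a take-up vector in which $s$ of the assigned units are treated. If $s=n$, all outcomes are zero. Otherwise the outcome vector is determined by $Y(s)$. The joint probability of this take-up vector and $Y(s)=1$ differs between the populations by
\[
\tfrac1{10}\E\big[g_s\,r(k)^{k-s}(1-r(k))^s\big],
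\]
which is zero by Step 3. Take-up has the same law in both. So the entire observed distribution is the same, whatever the design.

\paragraph{Step 5: separation.} Given the curve, $D_i(1,k-1)$ has mean $1-r(k)$. It is independent of $S_i(1,k-1)$, which is $\operatorname{Bin}(k-1,1-r(k))$. Hence
\[
\Delta_\omega\{\theta_\omega(P_0)-\theta_\omega(P_1)\}=\frac1{10}\sum_k\omega_{k-1}\sum_s\binom{k-1}{s}\E\big[g_s(1-r(k))^{s+1}r(k)^{k-1-s}\big].
\]
A term of the inner sum vanishes unless $k$ is in some block $j$ and $s\in\mathcal S_j$. In that case it equals $\P[\operatorname{Bin}(k,1-r_j)=s]$ times $x\,\E[g_s\rho(r(k))\{1/r(k)-1\}]$. By \eqref{eq:null}, the constant $1$ can be replaced by $1/r_j$. The second factor is then
\[
x\Big\{\phi_+\rho_+\Big(\frac1{r_j+\delta}-\frac1{r_j}\Big)+\phi_-\rho_-\Big(\frac1{r_j-\delta}-\frac1{r_j}\Big)\Big\}\ge\frac{r_j}2\cdot\frac{e^{-2K}}2\cdot\frac{\delta}{r_j^2}\ge\frac{e^{-2K}}{16\ell},
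\]
since both summands are positive. Sum over $s$ using \eqref{eq:cheb}, and then over the $\ell^2$ levels. As $\Delta_\omega\le1$,
\[
\theta_\omega(P_0)-\theta_\omega(P_1)\ge\frac{\epsilon e^{-2K}}{320}\cdot\frac\ell L .
\]

If $\lambda\ge2K$, take the largest admissible $\ell$ with $2K\ell^2\le\lambda$. Since $L\le n$, this $\ell$ is at least a constant multiple of $\min\{\sqrt\lambda,\sqrt L\}$. If $\lambda<2K$, take $\ell=1$ and use the construction in a fraction $\lambda/(2K)$ of groups. Let the other groups consist of compliers with zero outcomes. Then $\lambda_\omega\le\lambda$, and the separation is at least a constant multiple of $\lambda/L$. $\square$

\section{Proofs of Additional Results}

\subsection{Proof of Proposition \ref{prop:spill}}

The difference $\mu(0,w_1)-\mu(0,w_0)-\psi$ is the sum over $w_0\le w<w_1$ of
\[
\E\big[Y_i(D_i(0,w+1),S_i(0,w+1))-Y_i(D_i(0,w),S_i(0,w+1))\big].
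\]
Each term is at most $p(0,w+1)-p(0,w)$ in absolute value, which gives the first claim.

For the second, let a fraction $q$ of groups consist entirely of type $SC(w_1)$, and the rest entirely of compliers. In the former groups, an untreated unit has $S_i=W_i<w_1\le m$, so $Y_i(0,m)$ is never observed. But $D_i(0,w_1-1)=0$ and $S_i(0,w_1)=m$. Changing $Y_i(0,m)$ from zero to one for all members of these groups therefore raises $\psi$ by $q$. $\square$

\subsection{Proof of Corollary \ref{cor}}

Here $\P[W_i=w]=1/n$ and $\P[Z_i=1|W_i=w]=(w+1)/(n+1)$, so
\[
\omega_w=\frac{6(w+1)(n-w)}{n(n+1)(n+2)} .
\]
Both $(w+1)\sqrt{w(n-w)}$ and $(n-w)\sqrt{(w+1)(m-w)}$ are at most $n^2/2$. Hence $\eta_\omega\le3n^2/\{(n^2-1)(n+2)\}\le3/n$. Apply Theorem \ref{thm:bound} with $\lambda_\omega\le n(\P[SC]+\P[GC])$ and $3\pi\sqrt2<14$. $\square$

\subsection{Proof of Proposition \ref{prop:gen}}

The proof combines a smoothed maximum with integration by parts, a device used in the Gaussian setting by \citet{Ch}. Let $u_{it}=y_i(D_i^0,t)-1/2$, which does not depend on $Z_i$, and let $X_t=\sum_i(Z_i-Q)u_{it}$ for $0\le t\le n$. We have $\E[(Z_i-Q)D_i]=\E H_i$ and
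\[
Y_i=y_i(D_i^0,N)+Z_i(D_i^1-D_i^0)\{y_i(1,N)-y_i(0,N)\}.
\]
It follows that $\tilde\Delta(\tilde\beta-\tilde\theta)=6\,\E X_N/n$.

Condition on $\mathcal U$ and $Q=q$, and put $v=q(1-q)\le1/4$. Let $\partial_i$ denote the difference between $Z_i=1$ and $Z_i=0$. For $b>0$, let $\zeta_t=e^{bX_t}/\sum_{t'}e^{bX_{t'}}$. The entropy of $\zeta$ is at most $\log(n+1)$, so
\[
\E X_N\le\E\max_tX_t\le\frac{\log(n+1)}b+\E\sum_t\zeta_tX_t=\frac{\log(n+1)}b+v\sum_i\E\sum_tu_{it}\,\partial_i\zeta_t .
\]
The derivative of $\zeta$ in a direction $a$ has $\ell_1$ norm $b\sum_t\zeta_t|a_t-\sum_{t'}\zeta_{t'}a_{t'}|\le b\max_t|a_t|$. Therefore
\[
\sum_t|\partial_i\zeta_t|\le b\max_t|\partial_iX_t|\le b\Big(\frac12+\sum_{j\ne i}|Z_j-q|\,\partial_iD_j^0\Big),
\]
where the last step uses $|\partial_iu_{jt}|\le\partial_iD_j^0$, which follows from monotonicity.

Let $f(q)=n^{-1}\sum_j\E D_j^0$. Differentiating this polynomial gives the Margulis--Russo identity $nf'(q)=\sum_j\sum_{i\ne j}\E\,\partial_iD_j^0$. Now $|u_{it}|\le1/2$, $\E|Z_j-q|=2v$, and $\partial_iD_j^0$ does not depend on $Z_j$. Hence
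\[
\E X_N\le\frac{\log(n+1)}b+\frac{bn\{1+f'(q)\}}{16}.
\]
The same bound holds for $-X_N$. Optimizing over $b$ gives $|\E X_N|\le\frac12\sqrt{n\{1+f'(q)\}\log(n+1)}$. Since $\int_0^1f'(q)\,dq\le1$, Jensen's inequality gives the unconditional bound $|\E X_N|\le\sqrt{n\log(n+1)/2}$. The claim follows from $6/\sqrt2<5$. $\square$

\end{document}
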